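# On the Price of Slow Mixing in Distributed Distance Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance algorithms for well-mixing networks in the CONGEST model pay the mixing time $\tau$ as a multiplicative factor. In particular, Censor-Hillel, Leitersdorf and Polosukhin [SPAA'21] approximate the distances from $k=\tilde O(\sqrt n)$ sources in $k\cdot\tau\cdot n^{o(1)}$ rounds, on the way to their results for APSP and shortest-path queries. We determine how far this can be improved.

Our results concern undirected $n$-node graphs with polynomially bounded weights, minimum degree at least $\delta$, and a known upper bound $\tau$ on the mixing time. All algorithms are randomized.

- Any constant approximation better than $3$ for distances from $k$ sources needs $\tilde\Omega\big(k+\min\{\sqrt\tau+\sqrt{k\tau/\delta},\ n/\delta\}\big)$ rounds. This holds for $k,\delta\le n/8$ and $C\delta\log^2n\le\tau\le n\delta$, where $C$ is a constant.
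- A $(1+\varepsilon)$ approximation takes $(k+\sqrt\tau+\sqrt{k\tau/\delta})\cdot n^{o(1)}$ rounds, for constant $\varepsilon$. In the above range, the two bounds agree up to $n^{o(1)}$ whenever $\sqrt\tau+\sqrt{k\tau/\delta}\le k+n/\delta$.
- Approximate SSSP, minimum spanning tree and exact minimum cut take $\sqrt\tau\cdot n^{o(1)}$ rounds. This improves quadratically on the almost-mixing-time bounds that follow from [Ghaffari, Kuhn and Su, PODC'17] and [Ghaffari and Li, DISC'18].
- For $(3+\varepsilon)$-approximate shortest-path queries, $n^{1/2+o(1)}$ rounds of pre-processing suffice whenever $\tau\le\min\{n,\delta\sqrt n\}$. In contrast, queries of load $\ell\le n/\tau$ need $\tilde\Omega(\ell\tau)$ rounds on some graphs of minimum degree $1$, unless the pre-processing takes $\tilde\Omega(n)$ rounds.

## 1 Introduction

This paper asks what the mixing time of a network really costs when computing distances.

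In the CONGEST model, the $n$ nodes of a graph communicate in synchronous rounds, and an edge carries $O(\log n)$ bits per round. Ghaffari, Kuhn and Su [GKS17] and Ghaffari and Li [GL18] showed that a network with mixing time $\tau$ can route messages between arbitrary nodes in $\tau\cdot2^{O(\sqrt{\log n})}$ rounds. They derived the same bound for minimum spanning tree (MST) and for approximate single-source shortest paths (SSSP).

Censor-Hillel, Leitersdorf and Polosukhin [CLP21] carried this approach to many sources, and proposed to measure distance problems by $n$, $\tau$ and the minimum degree $\delta$. Their algorithms for $(3+\varepsilon)$-approximate all-pairs shortest paths (APSP) and for shortest-path queries both contain a term $\sqrt n\cdot\tau$. It comes from solving $k$-source shortest paths ($k$-SSP) with $k=\tilde O(\sqrt n)$, at a cost of about $\tau$ rounds per source.

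We show that the product $k\cdot\tau$ should be replaced by
$$R\;=\;k+\sqrt\tau+\sqrt{k\tau/\delta}.$$
Our first result is the lower bound. Let $\mathcal G(n,\delta,\tau)$ be the class of connected, weighted, undirected $n$-node graphs with minimum degree at least $\delta$ and mixing time at most $\tau$.

**Theorem 1.1 (Lower Bound for $k$-SSP).** *There is a constant $C$ such that the following holds for every constant $\alpha<3$ and all large $n$. Let $1\le k,\delta\le n/8$ and $C\delta\log^2n\le\tau\le n\delta$. Any algorithm that computes an $\alpha$-approximation of $k$-SSP on $\mathcal G(n,\delta,\tau)$ with probability at least $2/3$ takes*
$$\Omega\!\left(\frac{k+\min\{\sqrt\tau+\sqrt{k\tau/\delta},\ n/\delta\}}{\log^3n}\right)$$
*rounds, even if the topology is known to all nodes. For $k\ge\delta$, this holds on graphs with hop diameter $O(\log n)$ and $\Omega(n^2)$ edges.*

The bound is far below $k\tau$. Most of our work goes into showing that it can be attained.

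### 1.1 Our Contributions

Throughout, the nodes know $n$, $k$, $\delta$ and $\tau$.

#### 1.1.1 A Matching Algorithm

**Theorem 1.2 ($(1+\varepsilon)$-Approximation for $k$-SSP).** *For every constant $\varepsilon>0$, a $(1+\varepsilon)$-approximation of $k$-SSP on $\mathcal G(n,\delta,\tau)$ can be computed in $R\cdot n^{o(1)}$ rounds, w.h.p.*

In the range of Theorem 1.1, the complexity is therefore $R\cdot n^{\pm o(1)}$ whenever $\sqrt\tau+\sqrt{k\tau/\delta}\le k+n/\delta$. With no degree assumption ($\delta=1$), it is $(k+\sqrt{k\tau})\cdot n^{\pm o(1)}$ for all $k\le n/8$ and $C\log^2n\le\tau\le n$.

For general graphs of hop diameter $D$, Elkin and Neiman [EN16] obtain $(\sqrt{nk}+D)\cdot n^{o(1)}$ rounds. For example, let $k=\tau=\sqrt n$. Up to $n^{o(1)}$ factors, the method of [CLP21] takes $n$ rounds and [EN16] takes $n^{3/4}$, while the true complexity is $n^{1/2}$.

Theorem 1.2 follows from a general simulation of the Minor-Aggregation model (Definition 4).

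**Theorem 1.3 (Minor-Aggregation Simulation).** *On $\mathcal G(n,\delta,\tau)$, any $k\le n$ Minor-Aggregation algorithms of $t\le\mathrm{poly}(n)$ rounds each can be executed together in $t\cdot R\cdot2^{O(\sqrt{\log n})}$ CONGEST rounds, w.h.p.*

**Corollary 1.4 (Square Root of the Mixing Time).** *On graphs with mixing time at most $\tau$, MST and exact weighted minimum cut take $\sqrt\tau\cdot2^{O(\sqrt{\log n})}$ rounds, and $(1+\varepsilon)$-approximate SSSP takes $\sqrt\tau\cdot n^{o(1)}$ rounds for constant $\varepsilon$, w.h.p.*

To our knowledge, all earlier bounds for these problems in terms of the mixing time are at least linear in it.

#### 1.1.2 Shortest-Path Queries

In the query problem of [CLP21], the graph is pre-processed and then a batch of distance queries of *load* $\ell$ arrives (Definition 3). For a $(3+\varepsilon)$ approximation on graphs with $m$ edges, [CLP21, Theorem 1.5] uses $(n^{1/2}+n^{11/6}/m)\cdot\tau\cdot2^{O(\sqrt{\log n})}$ rounds of pre-processing and $\ell\cdot\tau\cdot2^{O(\sqrt{\log n})}$ rounds per batch. The first factor of $\tau$ can be reduced, and often removed. The second is necessary.

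**Theorem 1.5 (Faster Pre-processing).** *For every constant $\varepsilon>0$, after $(\sqrt n+\sqrt\tau+n^{1/4}\sqrt{\tau/\delta})\cdot n^{o(1)}$ rounds of pre-processing on $\mathcal G(n,\delta,\tau)$, any query set of known load $\ell\ge1$ can be $(3+\varepsilon)$-approximated in $\ell\cdot\tau\cdot2^{O(\sqrt{\log n})}$ rounds, w.h.p.*

**Theorem 1.6 (Lower Bound for Queries).** *Let $\ell\ge1$ be an integer and let $C\log n\le\tau\le n/\ell$, for a large constant $C$. Any algorithm that w.h.p. answers queries on $\mathcal G(n,1,\tau)$ within a factor $\alpha\le\mathrm{poly}(n)$ needs either $\Omega(n/\log n)$ rounds of pre-processing, or $\Omega(\ell\tau/\log^2n)$ rounds for some query set of load $\ell$.*

The factor $n^{o(1)}$ in our upper bounds is $2^{O((\log n\log\log n)^{3/4})}$, which is larger than the corresponding factor in [CLP21].

**Roadmap.** Section 2 collects definitions and known tools, and Section 3 proves Theorem 1.1. Section 4 builds our communication structure, with two proofs deferred to Appendix A. Section 5 derives the remaining theorems, and Section 6 lists open questions.

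### 1.2 Additional Related Work

**Lower bounds.** Our hard networks adapt those of Peleg and Rubinovich [PR00] and Das Sarma et al. [DHK+12], and we use their moving-cut argument. For $k=\delta=1$ the construction is essentially theirs. What we add is simultaneous control of the mixing time and the minimum degree. Manoharan and Ramachandran [MR24] give a $k$-SSP lower bound that does not involve these two parameters. Theorem 1.6 adapts the single-edge bottleneck of Nanongkai [Nan14].

**Shortcuts.** The Minor-Aggregation model is due to Zuzic et al. [ZGY+22]. Its cost is governed by the *shortcut quality* $\mathrm{SQ}$ of the network. A round takes $\tilde O(\mathrm{SQ})$ CONGEST rounds on a known topology [HWZ21], and $\mathrm{poly}(\mathrm{SQ})\cdot n^{o(1)}$ on an unknown one [HRG22]. The bounds on $\mathrm{SQ}$ that follow from [GKS17, GL18] are linear in $\tau$. Algorithms that exploit edge connectivity instead of mixing appear in [CPT20, CCD+24].

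**Techniques.** We combine several known ideas.

- Routing along electrical flows is studied in [KM11, FKPS24], and the length of such flows in [GNS26].
- Our Lemma 4.1 applies the entropy method for random walks (see [BDKY15]) and Carne's Chebyshev identity [Car85, SV14].
- We use the cut-matching game of [KRV09]. Distributed versions of such games appear in [CS20].
- Treating small and large fragments separately goes back to Garay, Kutten and Peleg (see [KP98]).

## 2 Preliminaries

Graphs are simple, and weights are positive integers bounded by $\mathrm{poly}(n)$. Degrees, the hop diameter $D$ and random walks ignore the weights. *With high probability* (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We assume that $n$ is large and $\tau\le\mathrm{poly}(n)$, as every connected graph mixes in polynomial time.

**Definition 1 (Mixing Time [GL18]).** Let $P$ be the transition matrix of the walk that stays put with probability $1/2$ and otherwise moves to a uniform neighbor. Let $\pi(v)=\deg(v)/2m$. The mixing time is the least $t$ with $|P^t(u,v)-\pi(v)|\le\pi(v)/n$ for all $u,v$.

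**Definition 2 ($k$-SSP).** Given $k$ sources, every node $v$ must output, for every source $s$, a value in $[d(s,v),\alpha\cdot d(s,v)]$. Here $\alpha$ is the approximation factor.

**Definition 3 (Shortest-Path Queries [CLP21]).** After a pre-processing phase, a set of pairs $(s,t)$ is given. For each pair, $s$ knows the identifier of $t$ and must approximate $d(s,t)$. The *load* is the maximum, over nodes $v$, of the number of pairs containing $v$ divided by $\deg(v)$.

**Definition 4 (Minor-Aggregation [ZGY+22, GZ22]).** Both nodes and edges compute, and values have $\tilde O(1)$ bits. A round has three steps.

1. Each edge decides whether it is contracted. The components of the contracted edges are the *supernodes*.
2. Each node contributes a value and learns the aggregate over its supernode.
3. Each edge between two supernodes sees both aggregates and contributes a value to each side. Each node learns the aggregate of the values contributed to its supernode.

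For $f\colon V\to\mathbb R$, let $\mathcal E(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2$.

**Claim 2.1 (Mixing from Energy).** *If for every $f$ there is a number $\mu$ with $\sum_v\deg(v)(f(v)-\mu)^2\le K\mathcal E(f)$, then the mixing time is $O(K\log n)$.*

*Proof.* The eigenvalues of $P$ are nonnegative, and the hypothesis gives a spectral gap of at least $1/2K$. Hence $|P^t(u,v)/\pi(v)-1|\le e^{-t/2K}/\min_w\pi(w)\le n^2e^{-t/2K}$ (see [LPW09, Chapters 12–13]). ∎

Let $2^\beta$, with $\beta=O(\log n)$, bound the number of possible messages, including silence.

**Claim 2.2 (Counting).** *If a uniform string $X\in\{0,1\}^r$ can be recovered with probability at least $1/2$ from $J$ messages and from random bits independent of $X$, then $\beta J\ge r-1$.*

*Proof.* For each fixing of the random bits, at most $2^{\beta J}$ strings are recovered. ∎

We use the following results as black boxes.

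**Claim 2.3 (Scheduling [LMR94, Gha15]).** *Suppose that polynomially many algorithms take at most $d$ rounds each and together send at most $c$ messages over any edge, for known $c$ and $d$. Then they can be executed together in $\tilde O(c+d)$ rounds, w.h.p.*

**Claim 2.4 (Routing).**

1. [GL18, Theorem 3 and Corollary 12] *In an $N$-node network with mixing time at most $\tau'$, let every node be the source and the destination of at most one message. All messages can be delivered in $\tau'\cdot2^{O(\sqrt{\log N})}$ rounds, with probability $1-1/\mathrm{poly}(N)$.*
2. [GKS17, CPZ19], as stated in [CLP21, Appendix D]. *The nodes can compute new identifiers in $O(\tau+\log n)$ rounds with the following property. If messages are addressed by new identifiers, and each node $v$ sends and receives $O(\deg(v)\log n)$ of them, then they can be delivered in $\tau\cdot2^{O(\sqrt{\log n})}$ rounds, w.h.p.*

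**Claim 2.5 (Minor-Aggregation Algorithms).** *In the Minor-Aggregation model, $(1+\varepsilon)$-approximate SSSP takes $\varepsilon^{-2}\cdot2^{O((\log n\log\log n)^{3/4})}$ rounds [ZGY+22, Theorem 1.2]. MST, exact weighted minimum cut, and the distances from the root in a given tree take $\tilde O(1)$ rounds [GZ22]. All succeed w.h.p.*

**Claim 2.6 (Nearest Nodes [LP15, Corollary 3.5]).** *For every $\sigma$ and constant $\varepsilon>0$, there is a deterministic $\tilde O(\sigma+D)$-round algorithm after which each node $s$ knows the $\sigma$ nodes $v$ with smallest $d'(s,v)$, and these values. Here $d'\ge d$, and $d'(s,v)\le(1+\varepsilon)d(s,v)$ whenever some shortest path from $s$ to $v$ has at most $\sigma$ edges.*

## 3 The Lower Bound for $k$-SSP

**Key Principle.** The ends of $\Gamma$ paths of length $L$ must learn $k\Gamma$ bits about their beginnings. With degrees about $\delta$, the paths have total degree about $\Gamma L\delta$. A random walk escapes from them in about $\tau$ steps if there is one well-placed exit edge per $\tau$ units of degree. The bits then need either $L$ rounds along the paths, or about $k\tau/(L\delta)$ rounds through the exits. These costs balance at $L=\sqrt{k\tau/\delta}$.

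### 3.1 The Hard Networks

**Definition 5 (The Network $G(\Gamma,L,U)$).** Let $q=\delta+1$. Let $\Gamma$ be a multiple of $q$, let $L\ge2$ satisfy $\Gamma L\le n/2$, and let $U\ge q$.

1. **Rows.** There are nodes $p_{i,j}$ for $i\in[\Gamma]$ and $j\in[L]$, with *row edges* $\{p_{i,j},p_{i,j+1}\}$. The nodes with second index $j$ form *column* $j$.
2. **Core.** The other $n-\Gamma L\ge n/2$ nodes form a clique $A$. It contains the sources $s_1,\dots,s_k$ and a further node $z$. A *source edge* joins every source to every node of column $1$.
3. **Cells.** Each column is split into *cells* of $q$ nodes, and each cell is a clique. The cells are listed column by column.
4. **Groups.** The list is cut into *groups* of $g=\max\{1,\lfloor U/q^2\rfloor\}$ consecutive cells, where the last group may be smaller. In each group, take one representative per cell, and join the representatives by a balanced binary search tree with respect to the list order.
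5. **Exits.** In each group, $h=\lceil q^2/U\rceil\le q$ nodes of the root cell, including its representative, are joined to $z$.

If a tree edge coincides with a row edge, one copy plays both roles.

The minimum degree is at least $\delta$, and $D=O(\log n)$. Let $H$ be the number of exit edges. If $U\ge q^2$, then $h=1$ and $g\ge U/2q^2$. Otherwise $g=1$ and $h\le2q^2/U$. There are $\Gamma L/q$ cells, so in both cases
$$H\le2\Gamma Lq/U+1.\tag{1}$$

**Lemma 3.1 (Mixing).** *The mixing time of $G(\Gamma,L,U)$ is $O(U\log^2n)$.*

*Proof.* Fix $f$, write $\mathcal E=\mathcal E(f)$, and let $\mu$ be the average of $f$ on $A$. We bound $\sum_v\deg(v)(f(v)-\mu)^2$, viewed as a sum over edge endpoints.

**Core:** The clique edges contribute $|A|\sum_{v\in A}(f(v)-\mu)^2$ to $\mathcal E$, so
$$\sum_{v\in A}(f(v)-\mu)^2\le2\mathcal E/n.\tag{2}$$
Thus the endpoints in $A$ contribute at most $2\mathcal E$.

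**Source Edges:** A source edge $\{s,p\}$ satisfies $(f(p)-\mu)^2\le2(f(p)-f(s))^2+2(f(s)-\mu)^2$. Hence the endpoints of these edges in column $1$ contribute at most $6\mathcal E$.

**Groups:** A row node has at most $q+5\le4q$ other edges. By (2), the remaining endpoints contribute at most
$$8q\sum_{v\notin A}(f(v)-f(z))^2+8q\mathcal E.$$
For a group $Q$, let $\mathcal E_Q$ be the part of $\mathcal E$ coming from its cell, tree and exit edges. These edge sets are disjoint for different groups. We claim that
$$q\sum_{v\in Q}(f(v)-f(z))^2=O(U\log n)\cdot\mathcal E_Q.\tag{3}$$

If $U\ge q^2$, every $v\in Q$ reaches $z$ along $O(\log n)$ of these edges. By Cauchy–Schwarz, $(f(v)-f(z))^2=O(\log n)\cdot\mathcal E_Q$. Since $q|Q|\le gq^2\le U$, we get (3).

If $U<q^2$, then $Q$ is a single cell. Averaging over its $h$ nodes $w$ that are adjacent to $z$,
$$(f(v)-f(z))^2\le\frac2h\sum_w\Big[(f(v)-f(w))^2+(f(w)-f(z))^2\Big].$$
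The sum over $v\in Q$ is at most $(2q/h)\mathcal E_Q$. Since $q^2/h\le U$, we again get (3).

The total is $O(U\log n)\cdot\mathcal E$, and Claim 2.1 applies. ∎

### 3.2 The Bottleneck

**Lemma 3.2 (Bottleneck).** *Suppose that a $T$-round algorithm computes an $\alpha$-approximation of $k$-SSP on $G(\Gamma,L,U)$ with probability $2/3$, for all weights and a constant $\alpha<3$. Then*
$$T=\Omega\left(\min\left\{L,\ \frac{kU}{Lq\log n},\ \frac{k\Gamma}{\log^2n}\right\}\right).$$
*If $L=2$, then also $T=\Omega(k/\log n)$.*

*Proof.* **Weights:** Let $X\in\{0,1\}^{k\times\Gamma}$ be uniform, and let $M=n^2$. Row edges have weight $1$. The edge $\{s_a,p_{i,1}\}$ has weight $M$ if $X_{a,i}=1$. All other edges have weight $3M$.

If $X_{a,i}=1$, then $d(s_a,p_{i,L})\le M+n$. If $X_{a,i}=0$, a path that avoids edges of weight $3M$ must first enter another row, and then change rows through a source. It uses three source edges, so $d(s_a,p_{i,L})\ge3M>\alpha(M+n)$. Thus correct outputs in column $L$ determine $X$. Initially, the states in columns $2,\dots,L$ do not depend on $X$.

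**Static Cut:** If $L=2$, at most $5\Gamma$ edges leave column $2$. Claim 2.2 gives $5\Gamma\beta T\ge k\Gamma-1\ge k\Gamma/2$.

**Moving Cut:** For general $L$, assume $T\le L-2$, since otherwise we are done. Let $B_t$ consist of columns $t+2,\dots,L$. The states of $B_t$ after round $t$ are determined by the states of $B_{t-1}$ after round $t-1$, and by the messages that enter $B_t$ from outside $B_{t-1}$ in round $t$.

Such a message uses either an exit edge, or a tree edge that crosses the boundary between columns $t$ and $t+1$. This boundary splits at most one group. The tree edges crossing it lie on one root-to-leaf path of the search tree, so there are at most $\log_2n$ of them.

Column $L$ lies in $B_T$. Its outputs are therefore determined by the random bits and $T(H+\log_2n)$ messages. Claim 2.2 gives $\beta T(H+\log_2n)\ge k\Gamma/2$, and (1) completes the proof. ∎

### 3.3 Choosing the Parameters

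*Proof of Theorem 1.1.* We treat the terms separately. Let $U=\lfloor\tau/(C_0\log^2n)\rfloor$, where $C_0$ is the constant of Lemma 3.1. Then $U\ge q$ if $C\ge2C_0$, and $G(\Gamma,L,U)\in\mathcal G(n,\delta,\tau)$.

**The Term $k$:** Apply Lemma 3.2 to $G(q,2,U)$. This also shows $T\ge1$, so below we may assume $L\ge3$.

**The Term $\sqrt{k\tau/\delta}$:** Set
$$L=\Big\lfloor\tfrac18\min\{\sqrt{k\tau/\delta},\ n/\delta\}\Big\rfloor,\qquad\Gamma=q\lceil L/(kq)\rceil.$$
Then $\Gamma L\le qL+L^2/k\le n/4+\tau/(64\delta)\le n/2$, as required. Moreover, $k\Gamma\ge L$ and $kU/q=\Omega(L^2/\log^2n)$. Lemma 3.2 gives $T=\Omega(L/\log^3n)$.

**The Term $\sqrt\tau$:** For $k\ge\delta$, the previous term dominates it. Otherwise we use a graph of large diameter. Let $L=\lfloor\min\{\sqrt{\tau/(C_1\log n)},\ n/\delta\}\rfloor$ for a large constant $C_1$, and let $r=\lfloor n/L\rfloor\ge\delta$. Split the nodes into $L$ layers of $r$ or $r+1$ nodes, and join consecutive layers completely. All degrees lie in $[r,4r]$.

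Pick a uniform node $v_j$ in each layer $j$, independently, and let $\mu=\mathbb Ef(v_1)$. For $j\ge2$,
$$\mathbb E(f(v_j)-\mu)^2\le\mathbb E(f(v_j)-f(v_1))^2\le L\sum_i\mathbb E(f(v_{i+1})-f(v_i))^2\le L\mathcal E(f)/r^2.$$
The same bound holds for $j=1$, because $\mathrm{Var}f(v_1)\le\mathbb E(f(v_2)-f(v_1))^2$. Thus Claim 2.1 applies with $K=8L^2$, and the mixing time is at most $\tau$.

Place a source in the first layer. Give its edges either all weight $1$ or all weight $3L$, and give the other edges weight $1$. A node in the last layer is at distance $L-1$ in the first case and at least $3L$ in the second. It cannot tell the cases apart in fewer than $L-2$ rounds. ∎

## 4 Communication in the Square Root of the Mixing Time

**Key Principle.** Routing by random walks gives paths of length about $\tau$ and congestion about $\tau$. We reduce the two separately. Following a potential downhill gives length $\tilde O(\sqrt\tau)$ with the same congestion. Sending only one message per $W$ units of degree then reduces the congestion to $\tilde O(1+\tau/W)$. With such paths we embed a small expander, the *backbone*, on which the known routing algorithms are fast.

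### 4.1 Short Flows

For $x\colon V\to\mathbb R$, let $(\Lambda x)(v)=\sum_{w\sim v}(x(v)-x(w))$ and $\|\nabla x\|_1=\sum_{\{u,v\}\in E}|x(u)-x(v)|$. The following is proved in Appendix A.1.

**Lemma 4.1 (Short Flows).** *Let every node $v$ know $b(v)$, where $\sum_vb(v)=0$ and $|b(v)|\le\rho\deg(v)$ for some $\rho\le1$. In $\tilde O(\sqrt\tau)$ rounds, the nodes can compute values $x(v)$ such that*

1. $\|\Lambda x-b\|_1\le1/n$;
2. $|x(u)-x(v)|\le4\rho\tau+1$ *for every edge $\{u,v\}$;*
3. $\|\nabla x\|_1\le O(\sqrt{\tau\log n})\cdot\|b\|_1+1$.

This also recovers the known bound $D=O(\sqrt{\tau\log n})$. Take $b=\mathbf 1_v-\mathbf 1_u$, and let $f$ be the hop distance from $u$. Then $f(v)=\langle f,b\rangle\le\langle f,\Lambda x\rangle+1\le\|\nabla x\|_1+1$.

### 4.2 Regions and Matchings

Fix an integer $1\le W\le m$. Build a BFS tree and give each node $v$, in preorder, $\deg(v)$ consecutive *slots* from $[2m]$. This takes $O(D)$ rounds. The slots of a subtree form an interval, so a message can be routed along the tree to the owner of any slot.

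**Definition 6 (Regions).** Split $[2m]$ evenly into $N=2\lfloor m/W\rfloor$ intervals, called *regions*, each of size between $W$ and $2W$. The *host* of a region is the owner of its first slot. Let $\mu_i(v)$ be the fraction of the slots of region $i$ that $v$ owns.

We use two properties.

- **(R1)** $\sum_i\mu_i(v)\le\deg(v)/W$ for every $v$.
- **(R2)** Suppose that each region communicates along the tree paths between its host and the owners of its slots. Then each tree edge serves at most two regions.

For (R2), note that the slots below the edge form an interval, and at most two regions have slots both inside and outside it.

**Lemma 4.2 (Matching).** *Let $S^+$ and $S^-$ be disjoint sets of regions of equal size, where each host knows the status of its regions. In $\tilde O(\sqrt\tau+\tau/W)$ rounds, w.h.p., the nodes can find a perfect matching between $S^+$ and $S^-$, and a walk between the hosts of each matched pair. The walks have length $\tilde O(\sqrt\tau)$ and use each edge $\tilde O(1+\tau/W)$ times in total.*

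*Proof.* We describe one attempt, in which $S^+$ and $S^-$ denote the still unmatched regions, $\sigma\ge1$ on each side.

**Flow:** Each host announces the status of its region to the owners of its slots, using (R2). Let $b^\pm=\sum_{i\in S^\pm}\mu_i$. By (R1), Lemma 4.1 applies to $b=b^+-b^-$ with $\rho=1/W$, and $\|b\|_1\le2\sigma$.

For adjacent $v,w$, put $\varphi(v,w)=\max\{0,x(v)-x(w)\}$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total flow entering and leaving $v$, so that $\mathrm{out}-\mathrm{in}=\Lambda x$. Set
$$\theta(v)=\max\{\mathrm{in}(v)+b^+(v),\ \mathrm{out}(v)+b^-(v)\}.$$

**Tokens:** Each region of $S^+$ sends a token along the tree to the owner of a uniformly random slot of that region. The tokens then move independently. A token at $v$

- moves to a neighbor $w$ with probability $\varphi(v,w)/\theta(v)$;
- is *claimed* by a region $j\in S^-$ with probability $\mu_j(v)/\theta(v)$;
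- is *lost* with the remaining probability.

Since $x$ decreases with every move, no token repeats a node. By induction in decreasing order of $x$, the expected number of tokens that visit $v$ is at most $\mathrm{in}(v)+b^+(v)\le\theta(v)$. Therefore, in expectation, at most $\varphi(v,w)$ tokens move from $v$ to $w$, and each region claims at most one token. The expected number of lost tokens is at most
$$\sum_v\big(\theta(v)-\mathrm{out}(v)-b^-(v)\big)\le\|\Lambda x-b\|_1\le1/n.$$

**Progress:** The expected total number of moves is at most $\|\nabla x\|_1=O(\sigma\sqrt{\tau\log n})$. Discard any token that tries to exceed $c\sqrt{\tau\log n}$ moves. For a large constant $c$, Markov's inequality shows that at most $\sigma/4$ tokens are discarded in expectation.

Let $\lambda_j\le1$ be the expected number of tokens now claimed by $j$. Then $\sum_j\lambda_j\ge\sigma/2$. By independence, $j$ claims a token with probability at least $1-e^{-\lambda_j}\ge\lambda_j/2$.

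Claimed tokens travel along the tree to the host of $j$. The host accepts one of them and sends a confirmation back along its walk, which the nodes on the walk record. In expectation, at least $\sigma/4$ pairs are matched. Hence $O(\log n)$ attempts match all regions, w.h.p.

**Round Complexity:** By Lemma 4.1(2) and Chernoff bounds, w.h.p. each edge is used by $O(\tau/W+\log n)$ moves, and each region claims $O(\log n)$ tokens. By (R2), the tree portions add congestion $O(\log n)$, and they add length $O(D)$. The walks do not depend on their timing, so Claim 2.3 executes an attempt in $\tilde O(\sqrt\tau+\tau/W)$ rounds. ∎

### 4.3 The Backbone

Using these matchings in the cut-matching game gives the following, which is proved in Appendix A.2.

**Lemma 4.3 (Backbone).** *In $\tilde O(\sqrt\tau+\tau/W)$ rounds, w.h.p., the nodes can construct a graph $\mathcal B$ on the $N$ regions with maximum degree and mixing time $\mathrm{polylog}(n)$. Its edges are realized by walks between hosts, with length $\tilde O(\sqrt\tau)$ and total congestion $\tilde O(1+\tau/W)$.*

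**Lemma 4.4 (Aggregation by Key).** *Suppose that each region holds, at its host, at most $K\le\mathrm{poly}(n)$ key–value pairs of $\tilde O(1)$ bits, where $K\ge1$ is known. In*
$$\big(\sqrt\tau+K(1+\tau/W)\big)\cdot2^{O(\sqrt{\log n})}$$
*rounds, w.h.p., the holder of each pair learns the aggregate of all values with the same key.*

*Proof.* Construct $\mathcal B$, and pad the pairs to an array with $K$ positions per region. Sort the array by key with Batcher's network [Bat68]. Compute prefix aggregates within each run of equal keys by doubling, and spread the last aggregate over its run by doubling. Finally, undo the sorting.

This takes $O(\log^2n)$ steps. In each step, every position sends and receives at most one message, in a pattern that is known in advance. By König's edge-coloring theorem, the pattern splits into $K$ partial permutations of the regions.

We route these permutations in parallel on $\mathcal B$, using Claim 2.4(1). We repeat each routing $O(\log n)$ times, so that it succeeds w.h.p. even when $N$ is small. This takes $2^{O(\sqrt{\log n})}$ rounds of $\mathcal B$, with $\tilde O(K)$ messages per edge in each. By Lemma 4.3 and Claim 2.3, such a round costs $\tilde O(\sqrt\tau+K(1+\tau/W))$ rounds of the network. ∎

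## 5 Fast Distance Computations

### 5.1 Minor-Aggregation Simulation

**Key Principle.** A connected set of fewer than $L$ nodes can aggregate over its own edges. A set of at least $L$ nodes owns at least $L\delta$ slots, which entitles it to one message on a backbone with $W\approx L\delta$. A single backbone serves all $k$ algorithms.

**Lemma 5.1 (Component Aggregation).** *Let $H_1,\dots,H_k$ be spanning subgraphs of the network. Suppose that, for every $a\in[k]$, each node knows its edges in $H_a$ and holds an $\tilde O(1)$-bit value. In $R\cdot2^{O(\sqrt{\log n})}$ rounds, w.h.p., each node learns for every $a$ the aggregate over its component of $H_a$.*

*Proof.* Let $L=\lceil\sqrt{k\tau/\delta}\rceil$.

**Fragments:** For each $a$, we partition the nodes into rooted subtrees of $H_a$, called *fragments*, starting from singletons. A fragment is *large* if it has at least $L$ nodes. It is *complete* if no edge of $H_a$ leaves it, and *active* if it is neither large nor complete.

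In a phase, every fragment determines its status, picks a leaving edge if it has one, and flips a coin. An active fragment with heads *moves* if its edge leads to a large fragment or to one with tails. It then re-roots itself at its endpoint of that edge and attaches to the other fragment.

The target of a move never moves itself, so depths grow by at most $L$ per phase. Each active fragment moves with probability at least $1/4$. Every fragment that is active after the phase contains an active fragment that did not move. Hence none is active after $O(\log n)$ phases, w.h.p.

A phase takes $\tilde O(L)$ rounds and sends $O(1)$ messages per edge. By Claim 2.3, all $k$ partitions are built in $\tilde O(k+L)$ rounds.

Complete fragments now aggregate on their own trees. Every other component consists of large fragments only. If $L>n$ there are none, and we are done. Otherwise set $W=\lceil L\delta/2\rceil\le m$.

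**Access to the Backbone:** Each large fragment picks a uniformly random slot among the at least $L\delta\ge W$ slots that its nodes own. It communicates with the host of that slot's region, through its own tree and then the BFS tree.

A region has at most $2W$ slots, and the fragments of one subgraph are disjoint. Thus, in expectation, a region is picked by at most two fragments per subgraph. By a Chernoff bound, every region is picked by at most $K=O(k+\log n)$ fragments in total, w.h.p. By (R2) and Claim 2.3, all fragments can exchange $\tilde O(1)$ bits with their hosts in $\tilde O(k+L+D)$ rounds.

**Merging:** We group the large fragments of each $H_a$ into connected *clusters*, each labelled by the identifier of one of its nodes. Initially, each fragment is a cluster. To aggregate over all clusters, every fragment first aggregates on its own tree. It then submits the result to Lemma 4.4 under the key $(a,\text{label})$, and broadcasts the answer.

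In a phase, each cluster picks a leaving edge of $H_a$ if it has one, and its label node flips a coin. A cluster with heads whose edge leads to a cluster with tails adopts the label of that cluster. This needs $O(1)$ cluster aggregations and $O(k)$ messages per edge.

A cluster that is not yet a component is absorbed with probability at least $1/4$. After $O(\log n)$ phases, the clusters are the components, w.h.p. One more aggregation gives the output.

**Round Complexity:** The total is $(k+L+\sqrt\tau+k\tau/W)\cdot2^{O(\sqrt{\log n})}$, and $k\tau/W\le2\sqrt{k\tau/\delta}$. ∎

*Proof of Theorem 1.3.* One endpoint of each edge performs the computation of that edge. In a given round, let $H_a$ consist of the edges contracted by algorithm $a$. Step 2 of Definition 4 is one call to Lemma 5.1. For step 3, neighbors exchange the results and the contributed values, which takes $\tilde O(k)$ rounds. Each node combines the values contributed through its own edges, and a second call finishes the round. ∎

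### 5.2 Distances from $k$ Sources

*Proof of Theorem 1.2 and Corollary 1.4.* Broadcast the identifiers of the sources in $O(k+D)$ rounds. Then apply Theorem 1.3 to $k$ copies of the SSSP algorithm of Claim 2.5, one per source. For the corollary, apply Theorem 1.3 with $k=\delta=1$ to the algorithms of Claim 2.5. ∎

### 5.3 Shortest-Path Queries

We keep the landmark scheme of [CLP21] and replace its two pre-processing steps.

*Proof of Theorem 1.5.* **Pre-processing:** Assume $\varepsilon\le1$, and let $\varepsilon'=\varepsilon/5$. Run Claim 2.6 with $\varepsilon'$ and $\sigma=\lceil\sqrt n\rceil$, giving each node $s$ a list of $\sigma$ nodes. The listed values are finite, because shortest paths to the $\sigma$ truly nearest nodes have fewer than $\sigma$ edges.

Make each node a *landmark* with probability $\Theta(\log n/\sqrt n)$. W.h.p. there are $\tilde O(\sqrt n)$ landmarks, and the list of each $s$ contains a landmark $p(s)$. Theorem 1.2 computes $(1+\varepsilon')$-approximate distances $\tilde d$ from all landmarks within the stated time.

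**Query:** For a pair $(s,t)$, node $s$ asks $t$ for $\tilde d(p(s),t)$. It outputs $d'(s,p(s))+\tilde d(p(s),t)$, or $d'(s,t)$ if $t$ is in its list and this value is smaller.

The messages are sent by Claim 2.4(2), in $\lceil\ell\rceil$ random batches. Beforehand, $s$ learns the new identifier of $t$ from Lemma 4.4, where $t$ contributes that identifier under the key $t$. Here we take $W=1$, so that each node $v$ hosts $\deg(v)$ regions, and $K=\lceil\ell\rceil+1$. Both steps take $\ell\cdot\tau\cdot2^{O(\sqrt{\log n})}$ rounds.

**Approximation:** Let $d=d(s,t)$. The output is never below $d$. If $t$ is listed and $d'(s,t)\le(1+\varepsilon')d$, we are done. Otherwise, every listed value is at most $(1+\varepsilon')d$, for one of two reasons.

- If some shortest path from $s$ to $t$ has at most $\sigma$ edges, then $d'(s,t)\le(1+\varepsilon')d$. So $t$ is not listed, and no listed value exceeds $d'(s,t)$.
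- If not, the first $\sigma$ nodes $v$ of a shortest path all have $d'(s,v)\le(1+\varepsilon')d$.

By the triangle inequality, the output is then at most $(1+\varepsilon')d+(1+\varepsilon')(2+\varepsilon')d\le(3+\varepsilon)d$. ∎

*Proof of Theorem 1.6.* Take a star with $U=\lfloor\tau/(C\log n)\rfloor$ leaves, and a clique $A$ on the remaining nodes. Join the center of the star to a node $z\in A$ by a single *bridge*. The star has total degree $2U+1$, and each of its nodes $v$ satisfies $(f(v)-f(z))^2\le2\mathcal E(f)$. By (2) and Claim 2.1, the mixing time is $O(U\log n)$, which is at most $\tau$.

Let $r=\ell U\le n/4$. Choose $B=\lfloor n/2r\rfloor$ disjoint blocks of $r$ nodes in $A\setminus\{z\}$, so that $Br\ge n/4$. Give each chosen node $v$ a uniform bit $X_v$. The star edges, the bridge, and the edges $\{z,v\}$ with $X_v=1$ have weight $1$. All other edges have weight $\lceil4\alpha\rceil$. The distance from a leaf to $v$ is $3$ if $X_v=1$, and more than $3\alpha$ otherwise.

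Each block defines a query set of load $\ell$, in which every leaf asks about its own $\ell$ nodes of the block. Run the pre-processing once, for $T_p$ rounds. From the resulting state, run each of the $B$ query sets, for $T_q$ rounds. With probability at least $1/2$, all answers are correct. In that case $X$ is determined by the random bits and the messages that crossed the bridge into the star.

Claim 2.2 gives $\beta(T_p+BT_q)\ge Br-1$. Hence $T_p=\Omega(n/\log n)$ or $T_q=\Omega(r/\log n)=\Omega(\ell\tau/\log^2n)$. ∎

## 6 Discussion

Our bounds for $k$-SSP leave a factor of $n^{o(1)}$ open. They also do not settle the parameters outside the stated range, notably $\tau<\delta$, or approximation factors of $3$ and above.

Theorem 1.1 limits the landmark step of Theorem 1.5, but it is not a lower bound for every way of pre-processing. Finally, our algorithm approximates distances. It remains open how far the dependence on $\tau$ can be reduced in the exact SSSP algorithm of [CLP21].

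## A Communication in the Square Root of the Mixing Time – Missing Proofs

### A.1 Short Flows

*Proof of Lemma 4.1.* Let $y(v)=b(v)/\deg(v)$ and $t_0=4\tau$, and define
$$x^*=\frac12\sum_{t=0}^{t_0-1}P^ty.$$
We first analyze $x^*$, and then compute an approximation of it.

**Demand:** We have $(\Lambda x)(v)=2\deg(v)\,((I-P)x)(v)$. Telescoping and reversibility give $\Lambda x^*=b-bP^{t_0}$, where $b$ is viewed as a row vector. By Definition 1, every row vector $\nu$ with sum zero satisfies $\|\nu P^\tau\|_1\le\|\nu\|_1/n$. Since $\|b\|_1\le n^2$, we get $\|\Lambda x^*-b\|_1\le n^{-2}$.

**Congestion:** Since $\|P^ty\|_\infty\le\rho$, any two entries of $x^*$ differ by at most $4\rho\tau$.

**Length:** Fix $v$ and let $h_t=P^t\mathbf 1_v/\deg(v)$. Then $h_t\ge0$ and $\sum_u\deg(u)h_t(u)=1$. Let $\psi(a)=a\ln a$ and $S_t=\sum_u\deg(u)\psi(h_t(u))$. We have $S_0\le0$, and $S_t\ge-\ln2m$ by convexity.

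The value $h_{t+1}(u)$ is the average of $(h_t(u)+h_t(w))/2$ over the neighbors $w$ of $u$. Write $a,a'$ for the values of $h_t$ at the two ends of an edge, and omit edges where both vanish. Jensen's inequality, Pinsker's inequality and Cauchy–Schwarz give, in this order,
$$S_t-S_{t+1}\ \ge\ \sum_E\Big[\psi(a)+\psi(a')-2\psi\big(\tfrac{a+a'}2\big)\Big]\ \ge\ \sum_E\frac{(a-a')^2}{2(a+a')}\ \ge\ \frac12\|\nabla h_t\|_1^2.$$
The last step uses $\sum_E(a+a')=1$. Summing over $t$ and applying Cauchy–Schwarz again,
$$\sum_{t<t_0}\|\nabla h_t\|_1\le\sqrt{2t_0\ln2m}.$$
Since $y=\sum_vb(v)\mathbf 1_v/\deg(v)$, it follows that $\|\nabla x^*\|_1=O(\sqrt{\tau\log n})\cdot\|b\|_1$.

**Computation:** Let $C_j$ be the Chebyshev polynomials of the first kind, and let $Y_t$ be a sum of $t$ independent uniform signs. Then $\xi^t=\mathbb E\,C_{|Y_t|}(\xi)$, as the substitution $\xi=\cos\vartheta$ shows. On $[-1,1]$, dropping the terms with $|Y_t|>J$ changes the value by at most $2e^{-J^2/2t}$. Thus, for some $J=O(\sqrt{\tau\log n})$, there are known coefficients $a_j\ge0$ of sum at most $t_0$ such that
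$$\Big|\frac12\sum_{t<t_0}\xi^t-\sum_{j\le J}a_jC_j(\xi)\Big|\le n^{-7}\qquad\text{for all }\xi\in[-1,1].$$

The operator $P$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Also, $\|f\|_{L^2(\pi)}\le\|f\|_\infty\le n\|f\|_{L^2(\pi)}$ for every $f$. Hence $\sum_ja_jC_j(P)y$ is within $n^{-6}$ of $x^*$ in every entry.

The vectors $y_j=C_j(P)y$ satisfy $y_0=y$, $y_1=Py$ and $y_{j+1}=2Py_j-y_{j-1}$. So each takes one exchange between neighbors, and their entries have magnitude at most $n$. A rounding error made at step $i$ reaches step $j$ multiplied by the degree-$(j-i)$ Chebyshev polynomial of the second kind, evaluated at $P$. This operator has norm at most $j-i+1$ on $L^2(\pi)$.

Therefore $O(\log n)$ bits of precision give a vector $x$ with $\|x-x^*\|_\infty\le n^{-5}$, in $O(J)$ rounds. All three properties follow. ∎

### A.2 The Backbone

We follow the analysis of [KRV09], using random signs so that all arithmetic is exact.

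*Proof of Lemma 4.3.* We add $O(\log^2n)$ perfect matchings on the regions, one at a time. For the analysis, give each region $i$ a distribution $p_i$ on $[N]$, initially concentrated on $i$. When $i$ and $j$ are matched, both $p_i$ and $p_j$ are replaced by their average. The mean of the $p_i$ is always the uniform distribution $\bar p$.

**Choosing a Matching:** Each region draws a uniform sign $r_i$. The regions replay the earlier matchings, averaging their numbers along each matching edge. This gives region $i$ the number $u_i=\langle p_i,r\rangle$, which has $O(\log^2n)$ bits. A binary search over the BFS tree finds the $N/2$ smallest of these numbers, with ties broken by index. Lemma 4.2 matches the corresponding regions to the others.

**Potential:** Let $\Phi=\sum_i\|p_i-\bar p\|_2^2$. A matching decreases $\Phi$ by $\frac12\sum_{\{i,j\}}\|p_i-p_j\|_2^2$, where the sum is over its edges.

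Let $Z=\sum_i\langle p_i-\bar p,r\rangle^2$, which is the sum of the squared deviations of the $u_i$ from their mean. Then $\mathbb EZ=\Phi$, and always $Z\le N\Phi$. Every matching edge crosses a median $\eta$ of the $u_i$, so
$$\sum_{\{i,j\}}(u_i-u_j)^2\ge\sum_i(u_i-\eta)^2\ge Z.$$

By Hoeffding's inequality, with probability at least $1-1/2N$ all pairs of regions satisfy $(u_i-u_j)^2\le O(\log n)\cdot\|p_i-p_j\|_2^2$. The complementary event contributes at most $\Phi/2$ to $\mathbb EZ$. Hence the expected decrease of $\Phi$ is $\Omega(\Phi/\log n)$, whichever perfect matching is returned. After $O(\log^2n)$ matchings, Markov's inequality gives $\Phi\le1/4N^2$ w.h.p. Then $p_i(j)\ge1/2N$ for all $i,j$.

**Expansion:** Let $S\subseteq[N]$ with $|S|\le N/2$. The quantity $\sum_{i\notin S}p_i(S)$ starts at $0$ and ends at $|S|/4$ or more. It changes only through matching edges that leave $S$, by at most $1/2$ for each. So at least $|S|/2$ matching edges leave $S$.

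Let $\mathcal B$ be the union of the matchings, with parallel edges merged. It has maximum degree $O(\log^2n)$ and conductance $\Omega(1/\log^4n)$. By Cheeger's inequality, its mixing time is $\mathrm{polylog}(n)$.

**Round Complexity:** There are $\tilde O(1)$ calls to Lemma 4.2, replays of matchings, and aggregations on the BFS tree. Each takes $\tilde O(\sqrt\tau+\tau/W)$ rounds. The bounds on the walks are inherited from Lemma 4.2. ∎
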